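# Polynomial Approximations that Recover the Limiting Subjet of a Lower Semicontinuous Function

Claude

*Autonomous unpublished manuscript*

Eberhard, Sivakumaran and Wenczel recovered the limiting subjet of a prox-bounded, lower semicontinuous function from its Lasry–Lions envelopes, which are in general only $C^{1,1}$. We prove that every proper, lower semicontinuous function on $\mathbb R^n$ is the epi-limit of polynomials whose subjets converge exactly to its limiting subjet. Their gradients, taken where the Hessian is not too negative, recover the basic subdifferential. For a locally Lipschitz function, the full gradient graphs can at the same time be made to converge to the graph of the Clarke subdifferential. For $n\ge2$ we determine all possible limits of the subjets of smooth epi-approximations. An example in the plane shows that mollifying the envelopes can fail, and that there need not be a $C^2$ sequence recovering subjet and superjet together.

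*Mathematics Subject Classification:* 49J52, 49J53, 49L25, 41A10, 35J60

## 1. Introduction

This paper asks how smooth an approximation of a nonsmooth function can be if it is to reproduce the second-order subdifferential information of that function and add nothing to it.

The starting point is the main theorem of Eberhard, Sivakumaran and Wenczel [11, Theorem 6.3]. For a proper, lower semicontinuous, prox-bounded $f$, it expresses the limiting subjet $\underline\partial^2f(x)$ through accumulation points of the gradients and almost-everywhere Hessians of the Lasry–Lions envelopes $f_{\lambda|\mu}$ of [16]. It also asserts that the gradients alone accumulate precisely on the basic subdifferential $\partial f(x)$. This second assertion needs a correction, since it fails for $f=-|\cdot|$ (Example 3.3). The second-order formula is correct, but its approximants are only $C^{1,1}$. Mollification averages Hessians, and it can destroy the formula however small the radius (Proposition 7.1).

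More is known at first order. Benoist [2] and Georgiev and Zlateva [12] reconstruct the Clarke subdifferential $\partial_Cf$ from the envelopes. For locally Lipschitz $f$, Czarnecki and Rifford [9] construct $C^\infty$ approximations whose gradient graphs converge to the graph of $\partial_Cf$. At second order, smoothing has mostly been studied one differential inequality at a time. Harvey, Lawson and Pliś [14] obtain smooth approximations for convex inequalities with constant coefficients, among others. For nonconvex inequalities there are piecewise smooth approximations, due to Bungart [3] and Słodkowski [18], and there are counterexamples to smooth approximation [10], [18].

We show that nevertheless, for **every** proper, lower semicontinuous $f$ on $\mathbb R^n$, there are **polynomials** $g_\nu$ epi-converging to $f$ and numbers $c_\nu\to\infty$ such that, for all $x\in\operatorname{dom}f$,

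$$\underline\partial^2f(x)=\Big\{\lim_\nu\,(\nabla g_\nu(x_\nu),Q_\nu)\ \Big|\ x_\nu\to x,\ g_\nu(x_\nu)\to f(x),\ Q_\nu\le\nabla^2g_\nu(x_\nu)\Big\},\tag{1}$$

$$\partial f(x)=\Big\{\lim_\nu\nabla g_\nu(x_\nu)\ \Big|\ x_\nu\to x,\ g_\nu(x_\nu)\to f(x),\ \nabla^2g_\nu(x_\nu)\ge-c_\nu I\text{ eventually}\Big\}.\tag{2}$$

Passing to subsequences adds no elements to either set. No prox-boundedness is assumed, and no exceptional set of points is discarded. Theorem 6.1 contains three further statements.

- If $f$ is prox-bounded, $g_\nu$ can be taken arbitrarily close to a prescribed envelope $f_{\lambda_\nu|\mu_\nu}$ in $W^{2,s}$ on the ball of radius $\nu$, for any finite $s>n$.
- If $f$ is locally Lipschitz, one sequence of polynomials satisfies (1), (2) and $\operatorname{gph}\nabla g_\nu\to\operatorname{gph}\partial_Cf$. It thus combines the conclusion of [9], in the local sense of set convergence, with that of [11].
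- If $n\ge2$, the possible limits of the subjets of smooth epi-approximations of $f$ are exactly the sets satisfying the evident necessary conditions.

There is no conflict with [10] and [18]. A Hessian whose least eigenvalue tends to $-\infty$ leaves no trace in (1), and our construction drives the unwanted Hessians away in this manner. To do so we add to a mollified envelope the solution of a Pucci equation. Correcting errors of small measure by such solutions is a standard device of $L^p$-viscosity theory [5]; see [8] for the use of the envelopes in that theory. Here the ellipticity ratio is sent to infinity, so that one correction serves the whole subjet. The construction gives no bound on the degrees of the polynomials.

## 2. Preliminaries

We use the terminology of [17] for epi-convergence, prox-boundedness, proximal subgradients and the basic subdifferential, and that of [6] for $\partial_Cf$ and the directional derivative $f^\circ$. The open ball of radius $r$ about $z$ is $B_r(z)$, and $B_r=B_r(0)$. The space $\mathcal S(n)$ of symmetric matrices carries its usual order and the operator norm. We give
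$$\mathbb J=\mathbb R^n\times\mathbb R\times\mathbb R^n\times\mathcal S(n)$$
the maximum of the norms of its four factors.

**Definition 2.1** (see [7], [15]). Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous.

1. For $x\in\operatorname{dom}f$, the subjet $\partial^{2,-}f(x)$ consists of the pairs $(\nabla\varphi(x),\nabla^2\varphi(x))$ with $\varphi\in C^2$ and $f-\varphi$ locally minimal at $x$.
2. We put $Jf=\{(x,f(x),p,Q)\mid(p,Q)\in\partial^{2,-}f(x)\}$ and write $\overline Jf$ for its closure in $\mathbb J$. The limiting subjet is
$$\underline\partial^2f(x)=\{(p,Q)\mid(x,f(x),p,Q)\in\overline Jf\}.$$
3. For $j=(x,\alpha,p,Q)$ let $j^\downarrow=\{(x,\alpha,p,Q')\mid Q'\le Q\}$. A set $\mathcal J\subseteq\mathbb J$ is a *lower set* if $j^\downarrow\subseteq\mathcal J$ for all $j\in\mathcal J$.

Both $Jf$ and $\overline Jf$ are lower sets. For $g\in C^2$,
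$$Jg=\{(x,g(x),\nabla g(x),Q)\mid Q\le\nabla^2g(x)\}.$$

Convergence of sets is meant in the Painlevé–Kuratowski sense. Upper and lower limits do not change when sets are replaced by their closures. Under this convergence, the closed subsets of a finite-dimensional space form a compact metrizable space ([1, Chapter 5], [17, Chapter 4]). An increasing sequence of sets converges to the closure of its union.

The next lemma is the standard stability property of subjets (compare [7, Proposition 4.3]).

**Lemma 2.2.** *If proper, lower semicontinuous functions $f_\nu$ epi-converge to a proper function $f$, then*
$$\overline Jf\subseteq\liminf_\nu Jf_\nu\subseteq\limsup_\nu Jf_\nu\subseteq\operatorname{epi}f\times\mathbb R^n\times\mathcal S(n).$$

**Proof.** The last inclusion follows from $\operatorname{epi}f_\nu\to\operatorname{epi}f$.

For the first, let $f-\varphi$ be locally minimal at $x$. After subtracting $|\cdot-x|^4$ from $\varphi$, we may assume that $x$ is the unique minimizer on a closed ball about $x$. Let $x_\nu$ minimize $f_\nu-\varphi$ on that ball. Comparison with a recovery sequence at $x$ gives
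$$\limsup_\nu\,(f_\nu-\varphi)(x_\nu)\le(f-\varphi)(x).$$
The lower epi-limit inequality then forces $x_\nu\to x$ and $f_\nu(x_\nu)\to f(x)$. For large $\nu$ the point $(x_\nu,f_\nu(x_\nu),\nabla\varphi(x_\nu),\nabla^2\varphi(x_\nu))$ lies in $Jf_\nu$. Hence $Jf\subseteq\liminf_\nu Jf_\nu$, and lower limits are closed. □

So for an epi-convergent sequence, $Jf_\nu\to\overline Jf$ holds as soon as $\limsup_\nu Jf_\nu\subseteq\overline Jf$.

Write $A=A^+-A^-$ for the decomposition of $A\in\mathcal S(n)$ into positive and negative parts. For $\Lambda\ge1$, Pucci's operator $A\mapsto\Lambda\operatorname{tr}A^+-\operatorname{tr}A^-$ is convex and uniformly elliptic. We need the following classical facts about it.

**Proposition 2.3** ([4], [13]). *Let $R>0$, $\Lambda\ge1$, $n<s<\infty$ and $h\in C_c^\infty(B_{2R})$. There is $w\in C^2(B_{2R})\cap C(\overline B_{2R})$, vanishing on $\partial B_{2R}$, such that*
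$$\Lambda\operatorname{tr}(\nabla^2w)^+-\operatorname{tr}(\nabla^2w)^-=-h\quad\text{in }B_{2R}.\tag{3}$$
*Moreover $\|w\|_{W^{2,s}(B_R)}\le C\|h\|_{L^s(B_{2R})}$, where $C$ depends only on $n,s,\Lambda,R$.*

Existence is a consequence of the Evans–Krylov theory [13, Theorem 17.18]. The bound combines the Aleksandrov maximum principle [13, Theorem 9.1] with Caffarelli's interior estimate [4, Theorem 7.1]. For $n=1$ both statements are elementary.

## 3. Subjets of the Lasry–Lions Double Envelope

In this section $f$ is proper, lower semicontinuous and prox-bounded with threshold $\lambda_f$. The parameters satisfy $\lambda,\mu>0$ and $\lambda+\mu<\lambda_f$. As in [11], put
$$f_\lambda(x)=\inf_y\Big\{f(y)+\frac{|x-y|^2}{2\lambda}\Big\},\qquad f_{\lambda|\mu}(x)=\sup_z\Big\{f_{\lambda+\mu}(z)-\frac{|x-z|^2}{2\mu}\Big\}.$$

We recall the following from [11] and [17].

- The infimum is attained, and $f_\lambda$ is continuous.
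- The function $f_{\lambda|\mu}$ has a globally Lipschitz gradient, and $f_{\lambda+\mu}\le f_{\lambda|\mu}\le f_\lambda$.
- As $(\lambda,\mu)\to0$, $f_{\lambda|\mu}$ epi-converges to $f$. The convergence is locally uniform if $f$ is finite and continuous.
- The function $f_{\lambda|\mu}+|\cdot|^2/2\mu$ is the biconjugate of $f_\lambda+|\cdot|^2/2\mu$.

The next result is a form of [11, Theorem 6.3(2)] in which the matrix is left unchanged and the whole parameter range is allowed.

**Proposition 3.1.** *If $(x,\alpha,p,Q)\in Jf_{\lambda|\mu}$ and $I+\mu Q$ is positive definite, then*
$$\big(x-\lambda p,\ \alpha-\tfrac\lambda2|p|^2,\ p,\ Q\big)\in Jf.$$

**Proof.** Let $F=f_\lambda+|\cdot|^2/2\mu$ and $U=F^{**}$. Choose $t\in(\lambda+\mu,\lambda_f)$. From $f\ge f_t(0)-|\cdot|^2/2t$ we get
$$f_\lambda\ge f_t(0)-\frac{|\cdot|^2}{2(t-\lambda)},$$
so $F$ grows at least quadratically.

Let $\ell$ be the affine function tangent to $U$ at $x$. The convex function $U-\ell$ has the subjet $(0,Q+I/\mu)$ at $x$, and this matrix is positive definite. Hence $U-\ell\ge0$, with $x$ as its only zero. Now $\inf(F-\ell)=\inf(U-\ell)=0$, and the first infimum is attained. Since $F\ge U$, it is attained at $x$. Thus $f_\lambda\ge f_{\lambda|\mu}$ with equality at $x$, and $(p,Q)\in\partial^{2,-}f_\lambda(x)$.

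Let $y$ attain the infimum defining $f_\lambda(x)$. For all $h$,
$$f_\lambda(x+h)\le f(y+h)+\frac{|x-y|^2}{2\lambda},\qquad f_\lambda(x+h)\le f(y)+\frac{|x+h-y|^2}{2\lambda},$$
with equality at $h=0$. The first inequality gives $(p,Q)\in\partial^{2,-}f(y)$. The second gives $p=(x-y)/\lambda$, and so $f(y)=\alpha-\frac\lambda2|p|^2$. □

**Corollary 3.2.** *If $(\lambda_\nu,\mu_\nu)\to0$, then $Jf_{\lambda_\nu|\mu_\nu}\to\overline Jf$.*

**Proof.** Along a convergent sequence of jets, $I+\mu_\nu Q_\nu$ is eventually positive definite and $\lambda_\nu p_\nu\to0$. Apply Proposition 3.1 and Lemma 2.2. □

This is in substance the second-order formula of [11]. The first-order formula stated there does not hold in general.

**Example 3.3.** Let $f(x)=-|x|$ on $\mathbb R$, so that $\partial f(0)=\{-1,1\}$. Each $f_{\lambda|\mu}$ is even and differentiable, so $f_{\lambda|\mu}'(0)=0$. Also $f_{\lambda|\mu}(0)\to f(0)$. Hence $0$ belongs to the set identified with $\partial f(0)$ in [11, Theorem 6.3(4)].

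In fact any differentiable functions converging locally uniformly to $f$ have local maximizers tending to $0$. Some restriction on the points, such as the Hessian bound in (2), is therefore unavoidable.

For Lipschitz functions the unrestricted gradients accumulate inside the Clarke subdifferential. This is known [2], [12], and we include the short argument.

**Lemma 3.4.** *If $f$ is bounded and locally Lipschitz and $(\lambda_\nu,\mu_\nu)\to0$, then*
$$\limsup_\nu\operatorname{gph}\nabla f_{\lambda_\nu|\mu_\nu}\subseteq\operatorname{gph}\partial_Cf.$$

**Proof.** Let $|f|\le M$, $t=\lambda+\mu$ and $u=f_{\lambda|\mu}$. Fix a unit vector $e$ and $\tau>0$. Let $z$ attain the supremum defining $u(x)$, and let $y$ attain the infimum defining $f_t(z-\tau e)$. Then $|y-x|\le\tau+4\sqrt{Mt}$, and
$$u(x)-u(x-\tau e)\le f_t(z)-f_t(z-\tau e)\le f(y+\tau e)-f(y).$$

Suppose that $x_\nu\to x$ and $\nabla f_{\lambda_\nu|\mu_\nu}(x_\nu)\to p$ along a subsequence. Apply this inequality at $x_\nu$, divide by $\tau=\tau_\nu$, and let $\tau_\nu\to0$ sufficiently fast. This gives $\langle p,e\rangle\le f^\circ(x;e)$ for every $e$. □

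## 4. Smoothing without Creating Subhessians

The following theorem is the main step. It says that a $C^{1,1}$ function can be replaced by a polynomial whose new subhessians all have a large negative eigenvalue.

**Theorem 4.1.** *Let $u:\mathbb R^n\to\mathbb R$ have a Lipschitz gradient. Let $R,K,\varepsilon>0$ and $n<s<\infty$. There is a polynomial $g$ with the following properties.*

1. *$\|g-u\|_{C^1(\overline B_R)}<\varepsilon$ and $\|g-u\|_{W^{2,s}(B_R)}<\varepsilon$.*
2. *Every $(x,\alpha,p,Q)\in Jg$ with $|x|\le R$ and $Q\ge-KI$ lies within distance $\varepsilon$ of $\overline Ju$.*

**Proof.** Let $L$ be a Lipschitz constant of $\nabla u$. On a set $S$ of full measure, $u$ has a second-order Taylor expansion whose matrix is the distributional Hessian $\nabla^2u$. Consequently
$$(y,u(y),\nabla u(y),Q)\in\overline Ju\qquad\text{whenever }y\in S\text{ and }Q\le\nabla^2u(y).\tag{4}$$

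Choose $0<\eta<\min\{1,\varepsilon/3\}$ such that $u$ and $\nabla u$ vary by less than $\varepsilon/2$ between points of $\overline B_{R+1}$ at distance less than $\eta$. Put
$$T=n(K+L+1),\qquad\Lambda=T/\eta.$$
These constants are fixed before the mollification radius.

*Step 1: the exceptional set.* Let $u_\delta$ be a standard mollification of $u$. Then $\|\nabla^2u_\delta\|\le L$, and $u_\delta\to u$ in $C^1(\overline B_R)$ and in $W^{2,s}(B_R)$ as $\delta\to0$. The set
$$G_\delta=\big\{x\ \big|\ \text{there is }y\in S\text{ with }|y-x|<\eta\text{ and }\|\nabla^2u_\delta(x)-\nabla^2u(y)\|<\eta\big\}$$
is open, so $Z_\delta=\overline B_R\setminus G_\delta$ is compact. Taking $y=x$ shows that $\|\nabla^2u_\delta-\nabla^2u\|\ge\eta$ almost everywhere on $Z_\delta$. Hence the Lebesgue measure $|Z_\delta|$ tends to $0$.

*Step 2: the correction.* Since $Z_\delta$ is compact, there is $h\in C_c^\infty(B_{2R})$ with
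$$0\le h\le T+1,\qquad h=T+1\text{ on }Z_\delta,\qquad|\operatorname{supp}h|\le|Z_\delta|+\delta.$$
Let $w$ be the solution of (3) given by Proposition 2.3. As $T$ and $\Lambda$ do not depend on $\delta$,
$$\|w\|_{W^{2,s}(B_R)}\le C(T+1)(|Z_\delta|+\delta)^{1/s}\longrightarrow0.$$
Because $s>n$, we also have $w\to0$ in $C^1(\overline B_R)$.

Fix $\delta$ so that $g_0=u_\delta+w$ is within $\varepsilon/4$ of $u$ in both norms. Since $g_0$ is $C^2$ near $\overline B_R$, polynomials approximate it in $C^2(\overline B_R)$. Choose a polynomial $g$ that is within $\varepsilon/4$ of $g_0$ in both norms and satisfies $\|\nabla^2g-\nabla^2g_0\|\le\eta$ on $\overline B_R$. This gives Part 1, with $\varepsilon/2$ in place of $\varepsilon$.

*Step 3: the jets of $g$.* Let $|x|\le R$ and $-KI\le Q\le\nabla^2g(x)$. Then $\nabla^2w(x)\ge-(K+1+L)I$, so $\operatorname{tr}(\nabla^2w(x))^-\le T$. Equation (3) now gives
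$$\Lambda\operatorname{tr}(\nabla^2w(x))^++h(x)\le T.$$
Both terms on the left are nonnegative. From $h(x)\le T$ we get $x\in G_\delta$. From the bound on the first term we get $\nabla^2w(x)\le\eta I$.

With $y$ as in the definition of $G_\delta$, it follows that
$$Q\le\nabla^2u_\delta(x)+2\eta I\le\nabla^2u(y)+3\eta I.$$
By (4), the point $(y,u(y),\nabla u(y),Q-3\eta I)$ lies in $\overline Ju$. It is within $\varepsilon$ of $(x,g(x),\nabla g(x),Q)$. □

## 5. Localized Perturbations

In two or more variables, a small bump can produce new gradients or new values at points where its level sets are strongly curved. Such points contribute nothing to the limit of the subjets. We use these bumps to enlarge limit sets, in the spirit of the first-order construction of [9].

Given $K>0$, call $x$ a *mild point* of $w\in C^2$ if $\nabla^2w(x)\ge-KI$.

**Lemma 5.1.** *Let $n\ge2$, $0<\varepsilon<1$ and $K>0$. There are nonnegative functions $w\in C_c^\infty(B_\varepsilon)$ such that*
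$$|\nabla w|\le\varepsilon\quad\text{and}\quad\nabla^2w\le\varepsilon I\qquad\text{at every mild point}.\tag{5}$$
*In addition, either one of the following may be required.*

1. *For a given $d\in\mathbb R^n$: $w\le\varepsilon$, and the range of $\nabla w$ contains the segment $[0,d]$ and lies within distance $\varepsilon$ of it.*
2. *For a given $T>0$: $w(0)\ge T$, and at every mild point either $w\le\varepsilon$ or $w\ge T$.*

**Proof.** In case 2 take $d=0$. Put
$$m(x)=\sqrt{\langle d,x\rangle^2+\varepsilon^2|x|^2},\qquad N(x)=\tfrac12\big(m(x)-\langle d,x\rangle\big).$$
The function $N$ is convex and positively homogeneous, and it is smooth and positive off the origin. Its gradient is bounded, say by $L$. We have
$$-\nabla N(x)=\frac12\Big(1-\frac{\langle d,x\rangle}{m(x)}\Big)d-\frac{\varepsilon^2x}{2m(x)},$$
which lies within $\varepsilon/2$ of $[0,d]$. If $d\ne0$, then $-\nabla N=\beta d$ on the ray through $-d$, for a constant $\beta>1$.

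The kernel of $\nabla^2N(x)$ is $\mathbb Rx$, while $\langle\nabla N(x),x\rangle=N(x)>0$. By homogeneity and compactness there is therefore $\kappa>0$ such that
$$\langle\nabla^2N(x)\tau,\tau\rangle\ge\kappa/N(x)\qquad\text{for }x\ne0\text{ and unit vectors }\tau\perp\nabla N(x).\tag{6}$$
Such vectors $\tau$ exist because $n\ge2$.

Make the following choices in order.

- Take $\rho\in(0,\varepsilon)$ with $\{N\le\rho\}\subseteq B_\varepsilon$.
- Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\rho/2]$ and to $0$ on $[\rho,\infty)$.
- Take $a\in(0,1)$ with $aL\le\varepsilon$ and $aL^2\|\chi'\|_\infty\le\varepsilon$.
- Take $r\in(0,\rho/4)$ with $a\kappa/2r>K$.
- Take a smooth nondecreasing $\zeta$ equal to $0$ on $(-\infty,r/2]$ and to $1$ on $[r,\infty)$.

For a smooth $\sigma_1\ge0$ supported in $(r,2r)$, define
$$\sigma=a\zeta\chi+\sigma_1,\qquad w(x)=\int_{N(x)}^\infty\sigma(t)\,dt.$$
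Then $w$ is constant near $0$ and belongs to $C_c^\infty(B_\varepsilon)$. Off the origin,
$$\nabla w=-\sigma(N)\nabla N,\qquad\nabla^2w=-\sigma'(N)\nabla N\nabla N^t-\sigma(N)\nabla^2N.$$

On the shell $\{r\le N\le2r\}$ we have $\sigma(N)\ge a$. By (6), $\langle\nabla^2w\,\tau,\tau\rangle\le-a\kappa/2r<-K$ there, so no point of the shell is mild. Off the shell, $\sigma(N)\le a$ and $\sigma'(N)\ge-a\|\chi'\|_\infty$. Together with $\nabla^2N\ge0$, this proves (5).

In case 1 choose $\max\sigma_1=1-a$. Then $\sigma$ has range $[0,1]$ and $w\le\rho$. The assertions about $\nabla w$ follow from those about $\nabla N$.

In case 2 choose $\int\sigma_1=T$. Then $w\ge T$ on $\{N\le r\}$ and $w\le a\rho\le\varepsilon$ on $\{N\ge2r\}$. □

## 6. Subjets of Polynomial Approximations

We can now prove the main theorem.

**Theorem 6.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous.*

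1. *There are polynomials $g_\nu$ such that*
$$g_\nu\text{ epi-converges to }f\qquad\text{and}\qquad Jg_\nu\to\overline Jf.\tag{7}$$
*Suppose also that $f$ is prox-bounded. Let $\lambda_\nu,\mu_\nu>0$ tend to $0$ with $\lambda_\nu+\mu_\nu<\lambda_f$, and let $n<s<\infty$ and $\delta_\nu>0$ be arbitrary. Then the polynomials can be chosen so that*
$$\|g_\nu-f_{\lambda_\nu|\mu_\nu}\|_{W^{2,s}(B_\nu)}<\delta_\nu.$$

2. *For any $C^2$ functions $g_\nu$ satisfying (7), there are $c_\nu\to\infty$ such that (1) and (2) hold at every $x\in\operatorname{dom}f$. Both formulas remain true if limits along subsequences are admitted.*

3. *If $f$ is finite and locally Lipschitz, there are polynomials $g_\nu$ that satisfy (7), converge locally uniformly to $f$, and have $\operatorname{gph}\nabla g_\nu\to\operatorname{gph}\partial_Cf$.*

4. *Let $n\ge2$. For $\mathcal J\subseteq\mathbb J$ the following are equivalent:*

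   (a) *$\mathcal J=\lim_\nu Jg_\nu$ for some polynomials $g_\nu$ epi-converging to $f$;*

   (b) *$\mathcal J=\lim_\nu Jg_\nu$ for some $C^2$ functions $g_\nu$ epi-converging to $f$;*

   (c) *$\mathcal J$ is a closed lower set and $Jf\subseteq\mathcal J\subseteq\operatorname{epi}f\times\mathbb R^n\times\mathcal S(n)$.*

**Proof.** Let $\mathcal P$ be the closure of $\{(\operatorname{epi}g,Jg)\mid g\text{ a polynomial}\}$ in the product of the two spaces of closed sets. This product is metrizable, so every member of $\mathcal P$ is the limit of a sequence of such pairs.

*Part 1.* First let $f$ be prox-bounded, and put $u_\nu=f_{\lambda_\nu|\mu_\nu}$. Apply Theorem 4.1 to $u_\nu$ with $R=K=\nu$ and $\varepsilon=\min\{\delta_\nu,1/\nu\}$. The resulting polynomials satisfy the Sobolev estimate. They also satisfy
$$\|g_\nu-u_\nu\|_{C^1(\overline B_\nu)}<1/\nu,\tag{8}$$
so they epi-converge to $f$.

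Consider a convergent sequence of jets taken from the sets $Jg_\nu$ along a subsequence. Eventually its terms satisfy $|x|\le\nu$ and $Q\ge-\nu I$, and so lie within $1/\nu$ of $\overline Ju_\nu$. By Corollary 3.2 the limit belongs to $\overline Jf$. Lemma 2.2 now gives (7).

For general $f$, let $F_m=\max\{f,-m\}$. These functions are bounded below, so $(\operatorname{epi}F_m,\overline JF_m)\in\mathcal P$. They epi-converge to $f$. An element of $JF_m$ whose second coordinate exceeds $-m$ belongs to $Jf$, because $F_m=f$ on the open set $\{f>-m\}$. Thus $\limsup_mJF_m\subseteq\overline Jf$, and $\overline JF_m\to\overline Jf$ by Lemma 2.2. Since $\mathcal P$ is closed, it contains $(\operatorname{epi}f,\overline Jf)$.

*Part 2.* Formula (1), with or without subsequences, is (7) read at the points $(x,f(x),p,Q)$.

Let $D$ be the closure of the projection of $Jf$ onto its first three coordinates. A vector $p$ is a proximal subgradient at $y$ exactly when $(p,Q)\in\partial^{2,-}f(y)$ for some $Q$. Hence
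$$\partial f(x)=\{p\mid(x,f(x),p)\in D\}.$$

Let $c_\nu$ be the largest integer $m\in[1,\nu]$ such that every element of $Jg_\nu$ of norm at most $m$ is within $1/m$ of $\overline Jf$. Put $c_\nu=0$ if there is no such integer. By (7) and compactness, each fixed $m$ has this property for all large $\nu$. So $c_\nu\to\infty$. It suffices to prove that the sets
$$D_\nu=\{(y,g_\nu(y),\nabla g_\nu(y))\mid\nabla^2g_\nu(y)\ge-c_\nu I\}$$
converge to $D$.

If $(y,\alpha,p)\in D_\nu$ has norm at most $c_\nu$, then $(y,\alpha,p,-c_\nu I)$ is an element of $Jg_\nu$ of norm $c_\nu$. Hence $(y,\alpha,p)$ is within $1/c_\nu$ of $D$, and $\limsup_\nu D_\nu\subseteq D$.

Conversely, each element of $Jf$ is a limit of elements $(y_\nu,\alpha_\nu,p_\nu,Q_\nu)\in Jg_\nu$. The matrices $Q_\nu$ are bounded, so eventually $\nabla^2g_\nu(y_\nu)\ge Q_\nu\ge-c_\nu I$. Thus $D\subseteq\liminf_\nu D_\nu$.

*A construction for Parts 3 and 4.* Let $n\ge2$, and let polynomials $g_\nu$ and points $z_\nu\to z$ be given. Choose $\varepsilon_\nu\in(0,1/\nu)$ so small that $g_\nu$, $\nabla g_\nu$ and $\nabla^2g_\nu$ vary by less than $1/\nu$ on $C_\nu=\overline B_{\varepsilon_\nu}(z_\nu)$. Put
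$$K_\nu=\nu+\max_{C_\nu}\|\nabla^2g_\nu\|.$$
Let $w_\nu$ be a function from Lemma 5.1 for $(\varepsilon_\nu,K_\nu)$, translated to $z_\nu$. We shall use two observations.

(A) If $(x,\alpha,p,Q)\in J(g_\nu+w_\nu)$ and $\|Q\|\le\nu$, then $x$ is a mild point of $w_\nu$. Indeed, on $C_\nu$ we have $\nabla^2w_\nu(x)\ge Q-\nabla^2g_\nu(x)\ge-K_\nu I$, and elsewhere $w_\nu=0$. If moreover $w_\nu(x)\le\varepsilon_\nu$, then (5) shows that the jet is within $\varepsilon_\nu$ of $Jg_\nu$.

(B) Every element of $Jg_\nu$, $\operatorname{epi}g_\nu$ or $\operatorname{gph}\nabla g_\nu$ lying over $C_\nu$ is within $2/\nu$, in each coordinate, of an element of the same set lying over $\partial C_\nu$. Near $\partial C_\nu$ the function $w_\nu$ vanishes.

*Part 3.* Let $\mathcal Q$ be the closure of the set of triples $(g,Jg,\operatorname{gph}\nabla g)$ with $g$ a polynomial. The first factor carries the metrizable topology of locally uniform convergence. Polynomials approximate any $C^2$ function in $C^2$ on compact sets, so $\mathcal Q$ contains the triple of every $C^2$ function. We must show that
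$$(f,\overline Jf,\operatorname{gph}\partial_Cf)\in\mathcal Q.$$
The truncations $\max\{-m,\min\{f,m\}\}$ agree with $f$ on any given ball for large $m$, so their triples converge to this one. We may therefore assume that $f$ is bounded.

Take the polynomials constructed in Part 1, and pass to a subsequence along which their gradient graphs converge to a set $\Gamma_0$. By (8) and Lemma 3.4,
$$(f,\overline Jf,\Gamma_0)\in\mathcal Q,\qquad\Gamma_0\subseteq\operatorname{gph}\partial_Cf.$$
By Part 2, $\operatorname{gph}\partial f\subseteq\Gamma_0$. If $n=1$, the intermediate value theorem shows that the fibres of $\Gamma_0$ are intervals. They then contain $\operatorname{conv}\partial f(x)=\partial_Cf(x)$, and we are done.

Let $n\ge2$. Suppose that $(f,\overline Jf,\Gamma)\in\mathcal Q$ with $\Gamma_0\subseteq\Gamma\subseteq\operatorname{gph}\partial_Cf$, and let $g_\nu$ be polynomials realizing this triple. Given $p\in\partial_Cf(z)$, choose $p_0\in\partial f(z)$ and $z_\nu\to z$ with $\nabla g_\nu(z_\nu)\to p_0$. Carry out the construction above with case 1 of Lemma 5.1 and $d=p-p_0$.

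Then $g_\nu+w_\nu\to f$ locally uniformly. By (A) and Lemma 2.2, $J(g_\nu+w_\nu)\to\overline Jf$. By (B) and the description of the range of $\nabla w_\nu$,
$$\operatorname{gph}\nabla(g_\nu+w_\nu)\to\Gamma':=\Gamma\cup(\{z\}\times[p_0,p]).$$
So $(f,\overline Jf,\Gamma')\in\mathcal Q$. Since $\partial_Cf(z)$ is convex, $\Gamma'\subseteq\operatorname{gph}\partial_Cf$.

Repeat this step along a countable dense subset of $\operatorname{gph}\partial_Cf$. The resulting increasing sets converge to $\operatorname{gph}\partial_Cf$, and $\mathcal Q$ is closed.

*Part 4.* Clearly (a) implies (b). A limit of lower sets is a closed lower set, so (b) implies (c) by Lemma 2.2.

For the remaining implication we prove the following claim.

*If $(\operatorname{epi}f,\mathcal J_0)\in\mathcal P$ and $j=(z,\alpha,p,Q)$ satisfies $\alpha\ge f(z)$, then $(\operatorname{epi}f,\mathcal J_0\cup j^\downarrow)\in\mathcal P$.*

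This suffices. Starting from $\overline Jf$, which Part 1 allows, we adjoin $j^\downarrow$ successively for $j$ in a countable dense subset of $\mathcal J$. By (c), the resulting increasing sets converge to $\mathcal J$.

To prove the claim, let polynomials $g_\nu$ realize $(\operatorname{epi}f,\mathcal J_0)$. By epi-convergence there are $z_\nu\to z$ and $\alpha_\nu\to\alpha$ with $\alpha_\nu>g_\nu(z_\nu)$. Put
$$q_\nu(x)=\alpha_\nu+\langle p,x-z_\nu\rangle+\tfrac12\langle Q(x-z_\nu),x-z_\nu\rangle.$$
In the construction above, take $\varepsilon_\nu$ so small that also $g_\nu<q_\nu$ on $C_\nu$. Use case 2 of Lemma 5.1 with $T_\nu>\max_{C_\nu}(q_\nu-g_\nu)$, and define
$$H_\nu=\min\{g_\nu+w_\nu,\,q_\nu\}\ \text{ on }C_\nu,\qquad H_\nu=g_\nu\ \text{ elsewhere}.$$

The function $H_\nu$ is continuous and $H_\nu\ge g_\nu$. It equals $g_\nu$ near $\partial C_\nu$ and equals $q_\nu$ near $z_\nu$. With (B), this shows that $H_\nu$ epi-converges to $f$ and that
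$$\mathcal J_0\cup j^\downarrow\subseteq\liminf_\nu JH_\nu.$$

Now consider a convergent sequence of elements of $JH_\nu$, taken along a subsequence, with base points $x_\nu$. Passing to a further subsequence, we may assume that one of three cases always occurs.

- The point $x_\nu$ is not interior to $C_\nu$. Then the jet lies in $Jg_\nu$, and the limit lies in $\mathcal J_0$.
- The point $x_\nu$ is interior to $C_\nu$ and $H_\nu(x_\nu)=q_\nu(x_\nu)$. Since $H_\nu\le q_\nu$ nearby, the jet lies in $Jq_\nu$. The limit then lies in $j^\downarrow$.
- The point $x_\nu$ is interior to $C_\nu$ and $H_\nu(x_\nu)<q_\nu(x_\nu)$. Then the jet lies in $J(g_\nu+w_\nu)$, and $w_\nu(x_\nu)<T_\nu$. By (A), $x_\nu$ is mild for large $\nu$, so Lemma 5.1 gives $w_\nu(x_\nu)\le\varepsilon_\nu$. By (A) again, the limit lies in $\mathcal J_0$.

Hence $(\operatorname{epi}H_\nu,\overline JH_\nu)\to(\operatorname{epi}f,\mathcal J_0\cup j^\downarrow)$. Each of these pairs belongs to $\mathcal P$, by Part 1 applied to $H_\nu$. The claim follows. □

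**Remark 6.2.** Part 4 fails for $n=1$. Let $f=0$ and $\mathcal J=Jf\cup(0,0,1,0)^\downarrow$, and suppose that (b) holds. There are then $y_\nu\to-1$ and $x_\nu\to0$ with
$$g_\nu'(y_\nu)\to0,\qquad g_\nu'(x_\nu)\to1,\qquad g_\nu(x_\nu)\to0.$$
At the last point of $[y_\nu,x_\nu]$ where $g_\nu'=1/2$, we have $g_\nu''\ge0$ and $g_\nu\le g_\nu(x_\nu)$. These values of $g_\nu$ are also bounded below, by epi-convergence. So $\mathcal J$ would contain a jet of slope $1/2$, which it does not.

## 7. Two Obstructions in the Plane

We finish by showing that the correction in Theorem 4.1 cannot be omitted, and that Theorem 6.1 is necessarily one-sided. Superjets of $f$ are the negatives of subjets of $-f$, and [11, Theorem 6.4] recovers them with a second family of envelopes. For $C^2$ approximations, a single family cannot in general serve both purposes.

**Proposition 7.1.** *Let $f\in C^{1,1}(\mathbb R^2)$ be given in polar coordinates by $f=r^2\cos3\theta$.*

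1. *Let $\rho\in C_c^\infty(\mathbb R^2)$ be even with integral $1$, and put $\rho_\delta=\delta^{-2}\rho(\cdot/\delta)$. For any positive $\lambda_\nu,\mu_\nu,\delta_\nu\to0$, the functions $g_\nu=f_{\lambda_\nu|\mu_\nu}*\rho_{\delta_\nu}$ fail to satisfy $\limsup_\nu Jg_\nu\subseteq\overline Jf$.*
2. *No $C^2$ functions $g_\nu$ converging locally uniformly to $f$ satisfy both $Jg_\nu\to\overline Jf$ and $J(-g_\nu)\to\overline J(-f)$.*

**Proof.** Off the origin, the Hessian of $f$ in the polar frame is
$$\begin{pmatrix}2\cos3\theta&-3\sin3\theta\\-3\sin3\theta&-7\cos3\theta\end{pmatrix}.$$
Its determinant is at most $-9$ and its norm is less than $8$. At the origin, a subhessian $Q$ satisfies $\frac12\langle Qe,e\rangle\le f(e)$ for all unit vectors $e$. It follows that every limiting subhessian $Q$ of $f$ satisfies
$$Q\le8I\qquad\text{and}\qquad\lambda_{\min}(Q)\le-1.\tag{9}$$
The same holds for $-f$, because $f$ is odd.

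*Part 1.* The functions $u_\nu=f_{\lambda_\nu|\mu_\nu}$ are positively homogeneous of degree two and converge locally uniformly to $f$. Hence $g_\nu(0)\to0$, $\nabla g_\nu(0)\to0$, and
$$\nabla^2g_\nu(0)=\int u_\nu(-y)\nabla^2\rho(y)\,dy\longrightarrow\int f(-y)\nabla^2\rho(y)\,dy=0.$$
The last integral vanishes because its integrand is odd. So the zero jet belongs to $\limsup_\nu Jg_\nu$. By (9) it does not belong to $\overline Jf$.

*Part 2.* Suppose such functions exist. Put $j_\nu=(\nabla g_\nu,\nabla^2g_\nu)$ on the closed unit disc. Let $(p,A)$ be a limit of $j_\nu(x_\nu)$ along a subsequence with $x_\nu\to x$. Then
$$(p,A)\in\underline\partial^2f(x)\qquad\text{and}\qquad(-p,-A)\in\underline\partial^2(-f)(x).$$
Therefore $p=\nabla f(x)$ has norm at most $3$, and by (9) the matrix $A$ is indefinite with $\|A\|\le8$. If $x\ne0$, then $A=\nabla^2f(x)$.

We show that the maps $j_\nu$ are eventually uniformly bounded. Since $(0,-2I)\in\partial^{2,-}f(0)$, there are $x_\nu\to0$ with $\nabla g_\nu(x_\nu)\to0$ and $\nabla^2g_\nu(x_\nu)\ge-3I$ eventually. Suppose that infinitely many of these Hessians had a unit eigenvector $e_\nu$ with eigenvalue at least $9$. Then $-3I+12e_\nu e_\nu^t\le\nabla^2g_\nu(x_\nu)$, and a limit of these matrices would violate (9). Thus $\|j_\nu(x_\nu)\|\le9$ eventually.

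If $\|j_\nu\|$ exceeded $10$ somewhere for infinitely many $\nu$, it would take the value $10$, because the disc is connected. This would produce a limit $(p,A)$ of norm $10$, which is impossible. So the maps $j_\nu$ are eventually bounded by $10$. Consequently $\nabla^2g_\nu\to\nabla^2f$ uniformly on the unit circle.

Put $\omega(A)=A_{11}-A_{22}+2iA_{12}$. On the unit circle,
$$\omega(\nabla^2f)=e^{2i\theta}(9\cos3\theta-6i\sin3\theta).$$
This never vanishes and has winding number $-1$. For large $\nu$, the continuous function $\omega(\nabla^2g_\nu)$ therefore has a zero in the disc. At that point $\nabla^2g_\nu$ is a multiple of $I$. A limit of these matrices is again a multiple of $I$, and so is not indefinite. This is a contradiction. □
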